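\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amsfonts,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Sset}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sampling with nonsymmetric determinantal kernels:\\ optimal variance at every order of regularity}
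\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct determinantal samplers on manifolds and point clouds whose variance adapts to every order of regularity. On a closed Riemannian manifold of dimension $m$, we obtain for each $n$ a determinantal point process (DPP) with exactly $n$ points and constant intensity whose linear statistics have variance $O(n^{1-2s/m})$ for H\"older and Sobolev observables of order $s$, simultaneously for all $s>0$. Gupta, Tran and Ghosh proved this rate for $0<s\le1$. The plain average over our sample is unbiased and has the optimal root mean square error $O(n^{-1/2-s/m})$. For a cloud of $N$ independent points, we obtain DPPs on the cloud that estimate empirical averages of H\"older observables without bias and at the same rate, for all $s>0$ and for sample sizes up to $N/(\log N)^{O_s(1)}$. The kernels are real but not symmetric. This is unavoidable: we show that Hermitian kernels cannot go beyond $s=1$.
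\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A basic way to approximate an integral, or an average over a large dataset, is to average the observable over a small random set. Let $\nu$ be a probability measure and let $\Sset$ be a random set of $n$ points with intensity $n\nu$. Put $\Sset(f):=\sum_{x\in\Sset}f(x)$. Then $n^{-1}\Sset(f)$ is an unbiased estimator of $\int f\dd\nu$, and its accuracy is determined by $\var[\Sset(f)]$. For observables with $s$ derivatives in dimension $m$, the best possible root mean square error (RMSE) of a randomized rule has order $n^{-1/2-s/m}$ \cite{Novak}. This corresponds to a variance of order $n^{1-2s/m}$. We ask for which $s$ a determinantal point process (DPP) can attain this order.

Bardenet and Hardy \cite{BH} obtained the variance $n^{1-1/m}$ with orthogonal polynomial ensembles, and spectral DPPs give the same order on manifolds and geometric graphs \cite{TGG}. The order $n^{1-2/m}$ is reached on complex and symplectic manifolds \cite{LB,Kor}. Wavelet kernels give $n^{1-2s/m}$ for $0<s\le1$, first in Euclidean space \cite{TGBG} and then, in the work of Gupta, Tran and Ghosh \cite{GTG}, on closed manifolds and point clouds. All these results stop at $s=1$. Higher orders are known outside the determinantal class. On cubes they are attained by weighted rules and control variates \cite{Haber,CG}, and for all orders at once in \cite{KN}. Designs on manifolds give the deterministic rate $n^{-s/m}$ with equal weights \cite{GG}. Lotz and Klatt \cite{LK} place moment-matching clusters in the cells of a tiling to obtain point processes in $\R^m$ with variance decay of any prescribed order.

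In this work, we remove the restriction $s\le1$ from the main theorem of \cite{GTG}. A single DPP attains the optimal variance for all $s>0$ (Theorem~\ref{thm:main}), and its quadrature rule needs neither weights nor control variates. We prove the same rates for DPPs on a point cloud (Theorems~\ref{thm:cloud} and~\ref{thm:estimator}), where the nodes cannot be moved and the kernel is an $N\times N$ matrix with entries in $[-1,1]$. We also show that no Hermitian kernel can have these properties, and that on the manifold no kernel of polynomial rank can have them (Section~\ref{sec:limits}).

The samplers come from cutting the cloud into small blocks, and each block into parts with almost identical polynomial moments. Moment errors are cancelled, one degree at a time, by a sparse hierarchy of points that were set aside in advance. Several ingredients are borrowed. The determinantal formula is a special case of Borodin's theorem on loop-free Markov chains \cite{Bor}. The cancellation uses the Steinitz lemma \cite{GS} and the random subset sum phenomenon of Lueker \cite{Lue}, for which we follow the second moment approach of \cite{Bec}. Reserving a flexible structure to remove a final error is the absorption idea from combinatorics \cite{RRS}, and balancing auxiliary variables is standard in survey sampling \cite{DT}.

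\section{Nonsymmetric DPPs on manifolds}\label{sec:manifolds}
Let $\M$ be a smooth, connected, closed Riemannian manifold of dimension $m\ge1$, with geodesic distance $\dist$, closed balls $B(x,t)$ and normalized volume $\mu$. We fix a probability measure
\begin{equation}\label{eq:model}
 \nu=\rho\mu,\qquad 0<\rho_{\min}\le\rho\le\rho_{\max}<\infty,
\end{equation}
where $\rho$ is only assumed to be measurable. A point process is a DPP with kernel $K$ and reference measure $\nu$ if, for every $k$, its $k$-point correlation function with respect to $\nu^{\otimes k}$ is $\det[K(x_i,x_j)]_{i,j\le k}$. No symmetry of $K$ is required.

Fix $R_0>0$, smaller than the injectivity radius, such that normal coordinates on every ball $B(z,R_0)$ change distances by a factor of at most $2$. For $s>0$ and $j=\lceil s\rceil-1$, let $\|f\|_{C^s}$ be the supremum of the $C^{j,s-j}$ norms of $f$ in all these charts. Let $H^s(\M)$ be the usual Sobolev space, and write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. If $P_\Lambda$ denotes the spectral projection of $\sqrt{-\Delta_\M}$ onto $[0,\Lambda]$, put
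\[
 \|f\|_{B^s}:=\|f\|_2+\sup_{\Lambda\ge1}\Lambda^s\|f-P_\Lambda f\|_2 .
\]
This is the norm of the Besov space $B^s_{2,\infty}(\M)$, into which both $H^s(\M)$ and $C^s(\M)$ embed continuously. The second embedding is Jackson's inequality.

\begin{remark}[Convention on constants]
A constant is structural if it depends only on $\M$, $\rho_{\min}$ and $\rho_{\max}$. The constants $c,C$ and those implied by $\lesssim$ are structural, and subscripts show any further dependence.
\end{remark}

\subsection{Variance reduction at every order}
Our main theorem is the following.

\begin{theorem}[Variance reduction for all $s>0$]\label{thm:main}
For every $n\ge1$ there is a DPP $\Sset_n$ on $\M$, with reference measure $\nu$ and a bounded real kernel $K_n$ of finite rank, such that $|\Sset_n|=n$ almost surely, $K_n(x,x)=n$ for all $x$, and
\[
 \var[\Sset_n(f)]\lesssim_s n^{1-2s/m}\|f\|_{B^s}^2
 \qquad\text{for all }s>0\text{ and }f\in B^s_{2,\infty}(\M).
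\]
In particular, for every $s>0$,
\[
 \var[\Sset_n(f)]\lesssim_s
 \begin{cases}
 n^{1-2s/m}\|f\|_{C^s}^2,& f\in C^s(\M),\\
 n^{1-2s/m}\|f\|_{H^s}^2,& f\in H^s(\M).
 \end{cases}
\]
The process $\Sset_n$ does not depend on $s$.
\end{theorem}

The variance is unchanged when a constant is subtracted from $f$. For $s\le1$ the last two norms can therefore be replaced by seminorms, which gives the bounds in \cite[Theorem 2.1]{GTG}.

\subsection{Application to quadrature}
Since the intensity of $\Sset_n$ is $n\nu$, Theorem~\ref{thm:main} has the following immediate consequence.

\begin{corollary}[Equal-weight determinantal quadrature]\label{cor:quad}
The estimator $\widehat{\mathcal I}_n(f):=n^{-1}\Sset_n(f)$ is unbiased for $\int f\dd\nu$, and for every $s>0$,
\[
 \E\Big|\widehat{\mathcal I}_n(f)-\int_\M f\dd\nu\Big|^2\lesssim_s n^{-1-2s/m}\|f\|_{B^s}^2 .
\]
\end{corollary}

This rule uses exactly $n$ evaluations. The rule of \cite[Theorem 2.2]{GTG} uses up to $3n/2$, together with inverse-intensity weights and a control variate, and covers $s\le1$.

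\begin{remark}[Optimality of the rate]
The classical bump argument shows that no point process with intensity $n\nu$ has a smaller exponent. Take $\asymp n$ nonnegative smooth bumps $\psi_i$ of height one, with disjoint supports of radius $cn^{-1/m}$ and $\nu$-measure at most $1/(2n)$. Then $\var[\Sset(\psi_i)]\ge n\int\psi_i^2\dd\nu-(n\int\psi_i\dd\nu)^2\gtrsim1$. Averaging over signs gives an $f=\sum_i\pm\psi_i$ with $\var[\Sset(f)]\gtrsim n$, whereas $\|f\|_{C^s}+\|f\|_{H^s}\lesssim_s n^{s/m}$.
\end{remark}

\section{Nonsymmetric DPPs on point clouds}\label{sec:clouds}
Let $\X=(x_1,\ldots,x_N)$ consist of independent points with law $\nu$. We identify a point with its label, and write $I_N(f):=N^{-1}\sum_if(x_i)$.

\subsection{Determinantal processes from splittings}
\begin{definition}[Splitting sampler]
A \emph{$Q$-splitting} of a finite set $T$ is an ordered partition $(T^1,\ldots,T^Q)$ of $T$ into $Q$ parts of equal size. Suppose that $\{1,\ldots,N\}$ is partitioned into blocks, each of which carries a $Q$-splitting. The \emph{splitting sampler} $\Sset$ chooses one part of each block, uniformly and independently, and returns the union of the chosen parts.
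\end{definition}

Thus $|\Sset|=N/Q$, and every label has inclusion probability $1/Q$.

\begin{proposition}\label{prop:kernel}
A splitting sampler is determinantal. More precisely, $\P(J\subset\Sset)=\det K_{J,J}$ for every $J\subset\{1,\ldots,N\}$, where
\begin{equation}\label{eq:kernel}
 K_{ij}=\frac1Q\,\one_{\{i,j\text{ lie in the same block}\}}-\one_{\{i,j\text{ lie in the same part and }j<i\}} .
\end{equation}
\end{proposition}

If all parts are singletons, the second term vanishes and $K$ is a Haar projection as in \cite[Section 4]{GTG}. The second term allows positive correlations, which make higher moments cancel.

\subsection{Variance reduction on point clouds}
\begin{theorem}\label{thm:cloud}
There are exponents $\kappa_s$, depending only on $s>0$ and the structural data, with the following property. Let $N=nQ$ with positive integers $n$ and $Q$. With probability at least $1-Cne^{-cQ}$, the cloud $\X$ admits a splitting sampler $\Sset$ of size $n$ such that
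\[
 \var[\Sset(f)\mid\X]\lesssim_s n^{1-2s/m}\|f\|_{C^s}^2
\]
simultaneously for all $s>0$ with $Q\ge(\log n)^{\kappa_s}$ and all $f\in C^s(\M)$.
\end{theorem}

For example, if $n\le N^{1-\delta}$ with $\delta>0$ fixed, the condition on $Q$ holds for each $s$ once $N$ is large.

\subsection{Unbiased estimators of the empirical average}
In Theorem~\ref{thm:cloud}, the sample mean $n^{-1}\Sset(f)$ is conditionally unbiased for $I_N(f)$. When $n$ does not divide $N$, almost equal weights suffice.

\begin{theorem}\label{thm:estimator}
Let $16\le n\le N/4$. With probability at least $1-Cne^{-cN/n}$, there is a DPP $\Sset$ on $\X$ with exactly $n$ points, whose inclusion probabilities satisfy $|\pi_i^{-1}-N/n|\le3/2$, with the following property. The estimator $\widehat I(f):=N^{-1}\sum_{i\in\Sset}f(x_i)/\pi_i$ is conditionally unbiased for $I_N(f)$, and
\[
 \E\big[|\widehat I(f)-I_N(f)|^2\mid\X\big]\lesssim_s n^{-1-2s/m}\|f\|_{C^s}^2
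\]
for all $s>0$ with $N\ge n(\log n)^{\kappa_s+1}$ and all $f\in C^s(\M)$.
\end{theorem}

\section{Hermitian and low-rank kernels}\label{sec:limits}
We next explain why projection kernels have to be abandoned. Let $F_1,\ldots,F_p$ be the coordinates of a fixed smooth embedding of $\M$ in $\R^p$, and put $F_0=1$. In this section, constants may also depend on the embedding. By a Hermitian kernel with reference measure $\sigma$ we mean, as usual \cite{HKPV}, a kernel $\sum_a\theta_a\phi_a(x)\overline{\phi_a(y)}$ with $0\le\theta_a\le1$ and $(\phi_a)$ orthonormal in $L^2(\sigma)$.

\begin{theorem}[Hermitian kernels saturate at $s=1$]\label{thm:hermitian}
Let $n\ge1$ and $t>0$, and let $\sigma$ be a probability measure on $\M$ with $\sigma(B(x,t))\le1/(8n)$ for all $x$. Let $\Sset$ be a DPP with Hermitian kernel $K$, reference measure $\sigma$ and $\E|\Sset|\le n$. If $w(x)K(x,x)\ge1$ almost everywhere and $\int w(x)^2K(x,x)\dd\sigma<\infty$, then
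\[
 \max_{0\le j\le p}\var[\Sset(wF_j)]\gtrsim t^2/n .
\]
\end{theorem}

One can take $t=cn^{-1/m}$ when $\sigma=\nu$. By Chernoff's bound on a $t$-net, this choice is also valid for the empirical measure of $\X$, with probability at least $1-Cne^{-cN/n}$. The case $w=1/K(x,x)$ then shows that the inverse-intensity estimator has RMSE $\gtrsim n^{-1/2-1/m}$ for one of finitely many fixed smooth observables. If $K(x,x)\gtrsim n$, a constant $w$ gives $\max_j\var[\Sset(F_j)]\gtrsim n^{1-2/m}$. Hence the range $s\le1$ in \cite{GTG} is the largest possible for such kernels. For translation-invariant processes, the analogous restriction was observed in \cite{SZT}.

\begin{theorem}[Large rank is necessary]\label{thm:rank}
Let $\Sset$ be a DPP with exactly $n$ points, reference measure $\nu$ and kernel $K(x,y)=\sum_{a=1}^R\phi_a(x)\psi_a(y)$, where $\phi_a,\psi_a\in L^2(\nu)$ and $K(x,x)=n$. Then $\max_j\var[\Sset(F_j)]\gtrsim R^{-4/m}$.
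\end{theorem}

The bound of Theorem~\ref{thm:main} at order $s$ thus forces $R\gtrsim_s n^{(2s-m)/4}$. In particular, oblique projections of rank $n$ fail for $s>m/2+2$, and the rank of $K_n$ must grow faster than every power of $n$.

\section{Computational costs}\label{sec:cost}
\paragraph{Preprocessing.} Our theorems are existence results. The splittings are found by searching over subsets, using normal coordinates on $\M$ and the bounds in \eqref{eq:model}. We make no claim that this is efficient, and the constants obtained are very large. For $s\le1$, the graph samplers of \cite{GTG} keep two advantages: they require no knowledge of $\M$, and the Haar sampler allows $n\asymp N/\log N$. We do not know the smallest possible $\kappa_s$.

\paragraph{Costs per draw.} A splitting sampler is stored in $O(N)$ memory. A draw takes one uniform integer per block, $O(n)$ operations and $n$ evaluations of $f$.

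\section*{AI statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Balanced splittings}\label{app:split}
This appendix contains the construction on which both Theorem~\ref{thm:main} and Theorem~\ref{thm:cloud} rest. Its conclusion is Proposition~\ref{prop:master}.

Let $Q\ge2$, and equip $\R^Q$ with the norm $\|u\|^2=Q^{-1}\sum_tu_t^2$. For a set $A$ with a $Q$-splitting and a scalar or vector valued function $f$, define the \emph{error vector} by
\[
 e_A(f)_t:=\sum_{x\in A^t}f(x)-\frac1Q\sum_{x\in A}f(x),\qquad 1\le t\le Q .
\]
Its entries sum to zero, and it vanishes for constant $f$. For scalar $f$, Cauchy--Schwarz gives
\begin{equation}\label{eq:trivial}
 \|e_A(f)\|^2\le\frac{|A|}{Q^2}\sum_{x\in A}f(x)^2 .
\end{equation}
A splitting sampler with blocks $T$ satisfies $\var[\Sset(f)]=\sum_T\|e_T(f)\|^2$.

\subsection{Absorption of moment errors}
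Fix a degree $d\ge1$ and a number $\beta>0$. Let $\Phi:\R^m\to\R^D$ list the monomials of degrees $1,\ldots,d$, and put $\Phi(G)=\sum_{x\in G}\Phi(x)$. We use the maximum norm $|\cdot|$ on $\R^D$, so that $|\Phi|\le1$ on the unit ball of $\R^m$. A \emph{spread sample} consists of i.i.d.\ points of this ball whose density is at least $\beta$ throughout the ball. In this subsection, constants depend only on $m$, $d$ and $\beta$.

\begin{lemma}\label{lem:switch}
There are $a\in(0,1]$ and $b\ge1$ with the following property. Let $0<\eps\le1/4$ and $g\ge b(\log(1/\eps))^b$. Let $G_0$ and $G_1$ be the first and last $g$ points of a spread sample of size $2g$. With probability at least $3/4$, for every $y\in\R^D$ with $|y|\le a/2$ there is $G'\subset G_0\cup G_1$ such that
\[
 |G'|=g,\qquad |\Phi(G')-\Phi(G_0)-y|\le\eps .
\]
\end{lemma}
We call a pair $(G_0,G_1)$ with this property a \emph{switch}.

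\begin{proof}
The vectors $\partial_j\Phi(x)$, with $x$ in the open unit ball, span $\R^D$, because a polynomial with zero gradient and no constant term is zero. Hence $\Psi(z_1,\ldots,z_D):=\sum_i\Phi(z_i)$ is a submersion at some $D$-tuple of interior points. The law of $\Psi$ at $D$ spread points therefore dominates a fixed multiple of Lebesgue measure on a fixed cube. It follows that the law of the difference of two independent copies dominates $\theta$ times the uniform law on $[-a,a]^D$, for some constants $\theta,a\in(0,1]$.

Form $\lfloor g/D\rfloor$ disjoint pairs, each consisting of $D$ points of $G_0$ and $D$ points of $G_1$. Exchanging the two tuples of the $j$th pair changes $\Phi(G_0)$ by a vector $V_j$, and the $V_j$ are independent differences of the kind just considered. On an enlarged probability space we can mark each $j$ independently with probability $\theta$, in such a way that, given the marks, the vectors $W_j=V_j/a$ with $j$ marked are independent and uniform on $[-1,1]^D$.

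Put $\eta=\eps/2$ and $l=\lceil D\log_2(1/\eta)\rceil$. Fix $l$ marked indices and $z\in[-\frac12,\frac12]^D$. Let $Y$ count the nonempty sets $S$ of these indices with $|\sum_{j\in S}W_j-z|\le\eta$. By the local limit theorem, a sum of between $1$ and $l$ independent uniform variables on $[-1,1]$ has density $\gtrsim l^{-1/2}$ on $[-\frac34,\frac34]$. Thus $\E Y\gtrsim2^l\eta^Dl^{-D/2}$. A given set is counted with probability at most $\eta^D$. Of two distinct sets, one contains an index missing from the other. Conditioning on all variables except that one shows that both are counted with probability at most $\eta^{2D}$. Since $2^l\eta^D\ge1$, we obtain
\[
 \E Y^2\le2(2^l\eta^D)^2,\qquad \P(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\gtrsim l^{-D}.
\]
Repeat this with $\lceil Cl^{D+1}\rceil$ disjoint groups of $l$ marked indices. If $C$ is large, all groups fail for $z$ with probability at most $2^{-l}/8$. The cube $[-\frac12,\frac12]^D$ has an $\eta$-net of at most $\eta^{-D}\le2^l$ points. So with probability at least $7/8$, each point of the cube is within $\eps$ of a subset sum of the $W_j$. If $b$ is large, the required $O(l^{D+2})$ marked indices are available with probability at least $7/8$. We take $z=y/a$ and perform the corresponding exchanges.
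\end{proof}

We use the Steinitz lemma in the following form \cite{GS}. Finitely many vectors of norm at most $M$ and with sum zero, in a normed space of dimension $D$, can be ordered so that every partial sum has norm at most $DM$.

\begin{lemma}[Absorption]\label{lem:absorb}
There are $\gamma_d>0$ and $\lambda^*(d)\ge1$ with the following property. Let $\lambda\ge\lambda^*(d)$, $1\le U\le\lambda^m$ and $J=\lceil U\lambda^{1/4}\rceil$. Let $A$ be a spread sample of size $JQ$. With probability at least $1-e^{-Q/4}$, for all $u_1,\ldots,u_Q\in\R^D$ with $\sum_tu_t=0$ and $|u_t|\le U\lambda^{1/8}$, there is a $Q$-splitting of $A$ such that
\[
 |e_A(\Phi)_t+u_t|\le\exp(-2\lambda^{\gamma_d}),\qquad1\le t\le Q .
\]
\end{lemma}

\begin{proof}
Set
\[
 \gamma_d=\frac1{20b},\quad \eps=\exp(-3\lambda^{\gamma_d}),\quad
 g=\lceil b(3\lambda^{\gamma_d})^b\rceil,\quad
 R=\Big\lceil\frac{2D}a(U\lambda^{1/8}+14g)\Big\rceil .
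\]
Then $g\lesssim\lambda^{1/20}$ and $R\lesssim U\lambda^{1/8}$. For large $\lambda$ we therefore have $4gR\le J$ and $2R\eps\le\exp(-2\lambda^{\gamma_d})$. Form $2RQ$ disjoint groups of $2g$ points of $A$. By Lemma~\ref{lem:switch} and Hoeffding's inequality, at least $RQ$ of them are switches, with probability at least $1-e^{-RQ/4}$. Keep exactly $RQ$ switches, and call the other $(J-2gR)Q$ points fillers.

Given $(u_t)$, we apply the Steinitz lemma three times. Relabel the $u_t$ so that their partial sums are bounded by $DU\lambda^{1/8}$. Order the fillers so that the partial sums of their vectors $\Phi(x)$, centered at the mean over the fillers, are bounded by $2D$. Order the switches so that the partial sums of the vectors $(\Phi(G_0),\Phi(G_1))\in\R^{2D}$, centered at the mean over the switches, are bounded by $4Dg$.

Cut each of the last two lists into $Q$ consecutive runs of equal length. Let $A^t$ consist of the $t$th run of fillers, the halves $G_0$ of the switches in run $t$, and the halves $G_1$ of the switches in run $t-1$, where run $0$ means run $Q$. Then $|A^t|=J$. The partial sums $w_t=\sum_{t'\le t}(e_A(\Phi)_{t'}+u_{t'})$ satisfy $w_0=w_Q=0$ and
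\[
 |w_t|\le DU\lambda^{1/8}+2D+4Dg+8Dg\le aR/2 .
\]
For each $1\le t<Q$, use every switch of run $t$ with the target $y=-w_t/R$: place $G'$ in $A^t$ and the other $g$ points of the switch in $A^{t+1}$. This changes no partial sum except $w_t$, and afterwards $|w_t|\le R\eps$. Every difference $w_t-w_{t-1}$ now has norm at most $2R\eps$, as required.
\end{proof}

\subsection{Decorrelation}
\begin{lemma}\label{lem:decor}
Let $E_1,\ldots,E_q$ be subspaces of $\{u\in\R^Q:\sum_tu_t=0\}$ whose dimensions add up to $\Delta$. There are coordinate permutations $\pi_1,\ldots,\pi_q$ such that
\[
 \Big\|\sum_i\pi_iu_i\Big\|^2\le\Big(1+\frac{\Delta}{\sqrt{Q-1}}\Big)\sum_i\|u_i\|^2\qquad\text{for all }u_i\in E_i .
\]
\end{lemma}
\begin{proof}
Choose the permutations uniformly and independently. If $u,u'$ are unit vectors with sum zero and $i\ne j$, then $\E\langle\pi_iu,\pi_ju'\rangle^2=1/(Q-1)$. Indeed, the covariance operator of $\pi_iu$ has trace one, annihilates constants and commutes with permutations. Take an orthonormal basis of each $E_i$, and let $G$ be the Gram matrix of the $\Delta$ permuted vectors. Then $\E\|G-\mathrm{Id}\|_{\mathrm{HS}}^2\le\Delta^2/(Q-1)$. For some choice of the permutations, therefore, $\|G\|_{\mathrm{op}}\le1+\Delta/\sqrt{Q-1}$.
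\end{proof}

\subsection{The hierarchy of absorbers}
Let $N=nQ$ and $h=n^{-1/m}$. By \eqref{eq:model}, there is a structural $\beta>0$ such that $\nu$, conditioned on any Euclidean ball in one of our normal charts and rescaled to the unit ball, has density at least $\beta$. We use Lemma~\ref{lem:absorb} with this $\beta$. Choose a structural $a_0\ge1$ such that $\nu(B(x,a_0h/2))\ge6/n$ whenever $a_0h\le R_0$.

\paragraph{Scales.}
Fix an integer $r\ge2m$, the largest degree to be balanced. At level $k$ we will balance the moments of degree at most $d_k$ on regions of radius about $\ell_kh$, using $J_kQ$ points from a ball of radius $\lambda_kh$.

Put $\lambda_0=\ell_0=8a_0$, $d_0=0$ and $\eps_0=0$. The structural constant $J_0$ is fixed in Lemma~\ref{lem:alloc}. We may assume $\lambda^*(1)\ge\ell_0^2$. Starting from $d_1=1$ and $\lambda_1=\lambda^*(1)$, define for $k\ge1$
\begin{gather*}
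 \ell_k=\lambda_k^{\max\{1,\,d_k/(2m)\}},\qquad
 U_k=\ell_k^m\lambda_k^{-d_k/2}=\lambda_k^{\max\{m-d_k/2,\,0\}},\qquad
 J_k=\lceil U_k\lambda_k^{1/4}\rceil,\\
 \eps_k=\exp(-\lambda_k^{\gamma_{d_k}}),\qquad\lambda_{k+1}=\ell_k^2,\qquad
 d_{k+1}=\begin{cases}d_k+1,&d_k<r\text{ and }\lambda_{k+1}\ge\lambda^*(d_k+1),\\ d_k,&\text{otherwise.}\end{cases}
\end{gather*}
Then $\lambda_k\ge\lambda^*(d_k)$ and $\lambda_{k+1}\ge\lambda_k^2$, and $d_k$ eventually equals $r$. We will enlarge each threshold $\lambda^*(d)$ finitely many times, by amounts depending only on $d$ and the structural data. The geometric constants below do not depend on these thresholds. Since $\ell_{k+1}\le\lambda_k^{2d_k(d_k+1)}$ for $k\ge1$, a first enlargement ensures that
\begin{equation}\label{eq:eps}
 \eps_k\le\ell_{k+1}^{-(m+d_k+1)},\qquad k\ge0 .
\end{equation}
For $s\ge0$, put $\tau_k(s)=\eps_k$ if $d_k\ge s$, and $\tau_k(s)=\ell_k^m$ otherwise.

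\begin{lemma}\label{lem:sum}
If $s\ge0$ and $r\ge4s+2m$, then
\[
 \sum_{k\ge0}\big(J_k\lambda_k^s\ell_k^{-m/2}+\tau_k(s)\ell_{k+1}^{s+m}\big)\le C_s,
\]
where $C_s$ does not depend on $r$.
\end{lemma}
\begin{proof}
Only finitely many levels have $d_k<4s+2m$. At these levels $d_k<r$, so their number and their terms do not depend on $r$. At every other level, $J_k\le2\lambda_k^{1/4}$ and $\ell_k^{m/2}=\lambda_k^{d_k/4}\ge\lambda_k^{s+1/2}$. The first term is then at most $2\lambda_k^{-1/4}$, and the second is at most $\ell_{k+1}^{-1}$ by \eqref{eq:eps}. These bounds are summable because $\lambda_k\ge2^{2^k}$.
\end{proof}

The top level $k_*$ is the first $k$ with $d_k=r$ and $\eps_k\le n^{-r}$. Either $k_*$ is the first level of degree $r$, or $\lambda_{k_*-1}^{\gamma_r}<r\log n$. In both cases $\ell_{k_*}\le C_r(\log n)^{C_r}$ for $n\ge3$. Put $L=C_r'\ell_{k_*}^m$, where $C'_r$ is specified after Lemma~\ref{lem:alloc}. We can then choose numbers $n(r)\ge r+1$ and $\kappa(r)$ such that
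\begin{equation}\label{eq:admissible}
 n\ge n(r)\ \text{ and }\ Q\ge(\log n)^{\kappa(r)}
 \quad\Longrightarrow\quad
 40\ell_{k_*}h<R_0\ \text{ and }\ Q\ge L^{16mr}.
\end{equation}
We call $r$ \emph{admissible} if the two conditions on the left hold, and we assume this for the rest of the appendix.

\paragraph{The forest.}
Let $Z_0$ be a maximal strictly $a_0h$-separated subset of $\M$. For $1\le k\le k_*$, let $Z_k$ be a maximal strictly $10\ell_kh$-separated subset. We regard the points of $Z_k$ as the nodes of level $k$ of a forest. For $k<k_*$, the parent $v'$ of $v\in Z_k$ is a nearest point of $Z_{k+1}$. The points of $Z_{k_*}$ are the roots. As $\ell_{k+1}\ge2\ell_k$, each node lies within $20\ell_{k_*}h$ of its root.

Throughout a tree we use normal coordinates at its root. Euclidean balls, and the space $\Pol_d$ of polynomials of degree at most $d$, refer to these coordinates. For $v\in Z_k$ with $k\ge1$, fix any point $y_v\in B(v,\ell_kh)$, independently of $\X$. For $v\in Z_0$ put $y_v=v$. For $v\in Z_k$, let $\Omega_v$ be the closed Euclidean ball with center $y_v$ and radius $\lambda_kh$, and let $\Omega_v^+$ be the one with center $v$ and radius $40\ell_kh$. The triangle inequality gives
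\[
 \Omega_v\subset\Omega_v^+\subset\Omega_{v'}^+,\qquad \Omega_v\subset B(v,3\ell_kh).
\]
All these balls thus lie in the chart, and the balls $\Omega_v$ of a given level $k\ge1$ are disjoint. By volume comparison, $|Z_k|\lesssim n\ell_k^{-m}$, the balls $\Omega_v^+$ of a given level have bounded overlap, and a node of level $k$ has $\lesssim\ell_k^m$ descendants.

\paragraph{Allocation of the points.}
Fix disjoint sets $I_k\subset\{1,\ldots,\lfloor N/2\rfloor\}$ with $|I_k|=\lfloor2^{-k-1}N\rfloor$, for $1\le k\le k_*$. For $v\in Z_k$ with $k\ge1$, let $A_v$ consist of the first $J_kQ$ points with labels in $I_k$ that fall in $\Omega_v$, provided there are that many.

\begin{lemma}\label{lem:alloc}
There is an event $\Gamma$ with $\P(\Gamma^c)\le Cne^{-cQ}$, uniformly in $r$ and $(y_v)$, on which the following holds.
\begin{enumerate}
\item[(a)] For $v\in Z_k$ with $k\ge1$, the set $A_v$ is defined. After $\Omega_v$ is rescaled to the unit ball, $A_v$ has the property in Lemma~\ref{lem:absorb} with $(d,\lambda,U)=(d_k,\lambda_k,U_k)$.
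\item[(b)] The remaining points can be partitioned into sets $A_v\subset\Omega_v$, $v\in Z_0$, whose sizes are multiples of $Q$ and at most $J_0Q$, where $J_0$ is structural.
\item[(c)] For $v\in Z_k$, the union $T_v$ of the sets $A_w$ over $v$ and its descendants satisfies $T_v\subset\Omega_v^+$ and $|T_v|\lesssim\ell_k^mQ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v\in Z_k$ with $k\ge1$. The expected number of points with labels in $I_k$ that fall in $\Omega_v$ is $\gtrsim2^{-k}\lambda_k^mQ$. We have $J_k\le2\lambda_k^{m-1/4}$ and $\lambda_k\ge\lambda_1^{2^{k-1}}$, so this expectation is at least $2J_kQ$ if $\lambda^*(1)$ is large. By Chernoff's bound, $A_v$ is defined with probability at least $1-e^{-Q/4}$. Given the set of labels that fall in $\Omega_v$, the rescaled set $A_v$ is a spread sample, and Lemma~\ref{lem:absorb} applies.

Each Voronoi cell of $Z_0$ has $\nu$-measure between $6/n$ and $C/n$. With probability at least $1-2e^{-cQ}$, it contains at most $2CQ$ points in total, and at least $Q$ points with labels greater than $N/2$. Let $\Gamma$ be the intersection of all these events. There are $\lesssim n$ nodes, which gives the probability bound and (a).

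Join two points of $Z_0$ if their distance is at most $3a_0h$. This graph has bounded degree, and it is connected because $\M$ is connected. Give each $v\in Z_0$ the unallocated points of its cell, and process a spanning tree of the graph by removing one leaf at a time. A leaf passes fewer than $Q$ points of its own cell, with labels greater than $N/2$, to its neighbour, so that the number of points it keeps is a multiple of $Q$. The last vertex also holds a multiple of $Q$, since $Q$ divides $N$. The set $A_v$ kept by $v$ has $\lesssim Q$ points and lies in $B(v,4a_0h)\subset\Omega_v$. This proves (b). Finally, $T_v\subset\Omega_v^+$ by nesting, and $\Omega_v^+$ meets $\lesssim\ell_k^m$ Voronoi cells, which gives (c).
\end{proof}

We choose $C_r'$ so that $L$ is an upper bound for $3$, $k_*$, $\ell_{k_*}$, $\dim\Pol_r$, the number of nodes of any tree, and $|T_o|/Q$ for any root $o$.

\subsection{Construction of the splittings}
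For each root $o$, let $\F_o$ be a linear space of functions on $T_o$ with
\begin{equation}\label{eq:dim}
 \dim\F_o\le Q^{1/4}.
\end{equation}
Splittings of the sets $A_w$ induce splittings of the sets $T_v$, by uniting parts with the same index. For $v$ in the tree of $o$, put
\[
 E_v:=e_{A_v}(\F_o+\Pol_r)+e_{T_v}(\Pol_r)\subset\R^Q .
\]
Then $\dim E_v\le Q^{1/4}+2L\le3Q^{1/4}$.

\begin{lemma}\label{lem:construct}
On $\Gamma$, the sets $A_v$ have $Q$-splittings with the following properties. First,
\begin{equation}\label{eq:P1}
 \max_t|e_{T_v}(p)_t|\le\eps_k\|p\|_{L^\infty(\Omega_v)},\qquad v\in Z_k,\quad p\in\Pol_{d_k}.
\end{equation}
Second, if $v$ runs over the nodes of one level of one tree, then
\begin{equation}\label{eq:P2}
 \Big\|\sum_vu_v\Big\|^2\le3\sum_v\|u_v\|^2\qquad\text{for all }u_v\in E_v .
\end{equation}
\end{lemma}

\begin{proof}
We work upwards through the levels. At level $0$ we take arbitrary splittings, and \eqref{eq:P1} holds because $d_0=0$. Let $v\in Z_k$ with $k\ge1$, and suppose that the subtrees of its children $w$ have been treated.

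\emph{Relabelling the children.}
Let $E_w^*$ be the sum of the spaces $E_z$ over the nodes $z$ of the subtree of $w$. The dimensions of the $E_w^*$ add up to at most $3LQ^{1/4}$, and $3LQ^{1/4}/\sqrt{Q-1}\le1/L$ by \eqref{eq:admissible}. Apply Lemma~\ref{lem:decor}, and relabel the parts of every splitting in the subtree of $w$ by the permutation $\pi_w$. This preserves all inequalities already obtained within that subtree. After the relabelling,
\begin{equation}\label{eq:siblings}
 \Big\|\sum_wu_w\Big\|^2\le(1+1/L)\sum_w\|u_w\|^2\qquad\text{for all }u_w\in E_w^* .
\end{equation}

\emph{Absorbing their errors.}
Put $\Phi_v(x)=\Phi((x-y_v)/(\lambda_kh))$, with $\Phi$ of degree $d_k$, and $u_t=\sum_we_{T_w}(\Phi_v)_t$. Consider a component $\varphi(x)=((x-y_v)/(\lambda_kh))^\alpha$ and a child $w$. If $|\alpha|\le d_{k-1}$, put $\varphi_w=0$. Otherwise $|\alpha|=d_k=d_{k-1}+1$, and we put $\varphi_w(x)=((x-w)/(\lambda_kh))^\alpha$. In both cases $\varphi-\varphi_w\in\Pol_{d_{k-1}}$. On $\Omega_w^+$ we have
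\[
 |\varphi_w|\lesssim_{d_k}(\ell_{k-1}/\lambda_k)^{d_k}\le\lambda_k^{-d_k/2},\qquad
 |\varphi-\varphi_w|\lesssim_{d_k}\ell_k^{d_k}.
\]
We bound the errors of the $\varphi_w$ using $\sum_w|T_w|\lesssim\ell_k^mQ$, and those of the $\varphi-\varphi_w$ using \eqref{eq:P1} for the $\lesssim\ell_k^m$ children. Together with \eqref{eq:eps}, this gives
\[
 |u_t|\lesssim_{d_k}\ell_k^m\lambda_k^{-d_k/2}+\ell_k^{m+d_k}\eps_{k-1}\le2U_k .
\]
If $\lambda^*(d_k)$ is large enough, then $|u_t|\le U_k\lambda_k^{1/8}$. Also $\sum_tu_t=0$. By Lemma~\ref{lem:alloc}(a), $A_v$ has a splitting with
\[
 |e_{T_v}(\Phi_v)_t|=|e_{A_v}(\Phi_v)_t+u_t|\le\eps_k^2 .
\]
Every $p\in\Pol_{d_k}$ is a constant plus a combination of the components of $\Phi_v$, with coefficients $\lesssim_{d_k}\|p\|_{L^\infty(\Omega_v)}$. After a last enlargement of $\lambda^*(d_k)$, we obtain \eqref{eq:P1} at $v$.

When all levels have been treated, iterating \eqref{eq:siblings} from the root gives \eqref{eq:P2}, since $(1+1/L)^{k_*}\le3$.
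\end{proof}

Let $\Sset$ be the splitting sampler with blocks $T_o$, $o\in Z_{k_*}$, and these splittings.

\begin{proposition}\label{prop:master}
Let $0\le s\le r$. Suppose that $f|_{T_o}\in\F_o$ for every root $o$, and let $p_v$ be a polynomial of degree at most $s$ for every node $v$. Then, on $\Gamma$,
\[
 \var[\Sset(f)\mid\X]^{1/2}\lesssim\sum_{k\le k_*}\alpha_k+\sum_{k<k_*}\beta_k+n^{1/2-r}\max_{o\in Z_{k_*}}\|p_o\|_{L^\infty(\Omega_o)},
\]
where
\[
 \alpha_k^2=\frac{J_k}Q\sum_{v\in Z_k}\sum_{x\in A_v}|f(x)-p_v(x)|^2,\qquad
 \beta_k^2=\tau_k(s)^2\sum_{v\in Z_k}\|p_v-p_{v'}\|_{L^\infty(\Omega_v^+)}^2 .
\]
\end{proposition}
\begin{proof}
Put $p_{o'}=0$ for a root $o$. For every node $w$, the sum of $p_v-p_{v'}$ over $w$ and its ancestors is $p_w$. Hence
\[
 e_{T_o}(f)=\sum_{v\text{ in the tree of }o}u_v,\qquad u_v:=e_{A_v}(f-p_v)+e_{T_v}(p_v-p_{v'})\in E_v .
\]
Minkowski's inequality over the levels and \eqref{eq:P2} give
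\[
 \Big(\sum_o\|e_{T_o}(f)\|^2\Big)^{1/2}\le\sqrt3\sum_{k\le k_*}\Big(\sum_{v\in Z_k}\|u_v\|^2\Big)^{1/2}.
\]
The first term of $u_v$ is bounded by \eqref{eq:trivial}. For the second, use \eqref{eq:P1} if $d_k\ge s$, and otherwise use \eqref{eq:trivial} and Lemma~\ref{lem:alloc}(c). At the top level, $d_{k_*}=r\ge s$, $\eps_{k_*}\le n^{-r}$ and $|Z_{k_*}|\lesssim n$.
\end{proof}

\section{Proofs from Section \ref{sec:manifolds}}\label{app:manifolds}
We subsample a very large random cloud with the sampler of Appendix~\ref{app:split}, and then move the points slightly to make their unconditional law determinantal.

\subsection{Determinantal approximation}
The next lemma is the case of deterministic transitions in \cite[Theorem 1.1]{Bor}. We include a direct proof.

\begin{lemma}\label{lem:cluster}
Let a finite ordered set be partitioned into nonempty parts $T^t$, and let $t(i)$ be the index of the part containing $i$. The random set that equals $T^t$ with probability $q_t$, where $\sum_tq_t=1$, is determinantal with kernel
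\[
 K_{ij}=q_{t(i)}-\one_{\{t(i)=t(j),\ j<i\}} .
\]
\end{lemma}
\begin{proof}
Let $J$ be nonempty. The matrix $K_{J,J}$ is a matrix of rank at most one minus a direct sum of strictly triangular matrices, one for each part that meets $J$. If two or more parts meet $J$, this direct sum has rank at most $|J|-2$, so $\det K_{J,J}=0$. If $J\subset T^t$, subtract the first row from the other rows and expand along the last column. The result is $(-1)^{|J|+1}q_t(-1)^{|J|-1}=q_t$. In both cases the determinant is the probability that the random set contains $J$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $Y_1,\ldots,Y_n$ be random points of $\M$ with $\E\sum_i\delta_{Y_i}=n\nu$, and let $\eta>0$. They can be coupled with points $X_1,\ldots,X_n$ such that $\dist(X_i,Y_i)\le\eta$ and $\{X_1,\ldots,X_n\}$ is an $n$-point DPP with reference measure $\nu$. Its kernel is real, bounded and of finite rank, and equals $n$ on the diagonal.
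\end{lemma}
\begin{proof}
Partition $\M$ into finitely many Borel sets $W_a$ of positive measure and diameter at most $\eta$. For a word $\omega=(\omega_1,\ldots,\omega_n)$, let $q_\omega$ be the probability that $Y_i\in W_{\omega_i}$ for all $i$. Discard the words with $q_\omega=0$. By the intensity assumption,
\[
 \sum_{(\omega,i):\,\omega_i=a}\frac{q_\omega}n=\nu(W_a).
\]
Since $\nu$ has no atoms, $\M$ can be partitioned into Borel sets $V_{\omega,i}\subset W_{\omega_i}$ with $\nu(V_{\omega,i})=q_\omega/n$. Given the word $\omega$ of $(Y_i)$, draw the $X_i$ independently from $\nu(\cdot\mid V_{\omega,i})$. Define
\[
 K(x,y)=\frac n{q_\omega}\big(q_\omega-\one_{\{\omega=\omega',\ j<i\}}\big),\qquad x\in V_{\omega,i},\quad y\in V_{\omega',j}.
\]
If two of $k$ given points lie in the same set $V_{\omega,i}$, both the $k$-point correlation function and the determinant vanish. Otherwise, the correlation function is the probability that the $k$ sets containing the points are all occupied, divided by the product of their measures. By Lemma~\ref{lem:cluster}, applied to the pairs $(\omega,i)$, this is the determinant of $K$ at these points.
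\end{proof}

\subsection{Sobolev estimates}
Suppose that $n\ge n(2m)$, and let $r$ be the largest integer with $n(r)\le n$. Let $\F$ be the range of $P_{e^n}$, a finite-dimensional space of smooth functions. Take $Q$ so large that $r$ is admissible and $\dim\F\le Q^{1/4}$.

We now randomize the positions of the absorbers, so that a fixed observable cannot concentrate on them. For $v\in Z_k$ with $k\ge1$, let $y_v$ have law $\mu(\cdot\mid B(v,\ell_kh))$, independently of $\X$. If $x\in\Omega_v$, then $y_v\in B(x,2\lambda_kh)$ and $x\in\Omega_v^+$. Bounded overlap of the $\Omega_v^+$ therefore gives, for $G\ge0$,
\begin{equation}\label{eq:average}
 \E\sum_{v\in Z_k}\int_{\Omega_v}G\dd\mu\lesssim(\lambda_k/\ell_k)^m\int_\M G\dd\mu .
\end{equation}
This holds also for $k=0$, since $\lambda_0=\ell_0$.

On $\Gamma$, let $\Y\subset\M$ be the set drawn by the sampler of Proposition~\ref{prop:master}, with $\F_o=\F|_{T_o}$. To make the choice measurable, take the first valid allocation and splittings in a fixed order of the finitely many possibilities. Off $\Gamma$, let $\Y$ be a uniformly chosen part of a fixed $Q$-splitting of the labels. In either case each label has conditional inclusion probability $1/Q$. Hence $\Y$ has $n$ points and intensity $n\nu$. Put
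\[
 V(f):=\E\big[\one_\Gamma\var[\Y(f)\mid\X,(y_v)]\big].
\]

\begin{lemma}\label{lem:sobolev}
Let $f\in\F$. Then $V(f)\lesssim n\|f\|_2^2$. If $j>m/2$ is an integer with $r\ge8j+2m$, then also $V(f)\lesssim_jnh^{2j}\|f\|_{H^j}^2$.
\end{lemma}
\begin{proof}
In both cases we apply Proposition~\ref{prop:master} and then Minkowski's inequality in $L^2(\P)$.

For the first bound take all $p_v=0$, so that only the terms $\alpha_k$ remain. We have $\alpha_0^2\le(J_0/Q)\sum_if(x_i)^2$, and the right side has mean $\lesssim n\|f\|_2^2$. For $k\ge1$, given $y_v$ and the labels that fall in $\Omega_v$, the points of $A_v$ have law $\nu(\cdot\mid\Omega_v)$. Thus \eqref{eq:average} gives
\[
 \E[\one_\Gamma\alpha_k^2]\lesssim J_k^2(\lambda_kh)^{-m}\,\E\sum_{v\in Z_k}\int_{\Omega_v}f^2\dd\mu\lesssim nJ_k^2\ell_k^{-m}\|f\|_2^2 .
\]
Lemma~\ref{lem:sum} with $s=0$ proves the first bound.

For the second, let $G=\sum_{i\le j}|\nabla^if|^2$, so that $\int G\dd\mu\lesssim_j\|f\|_{H^j}^2$. For a Euclidean ball $\Omega$ of radius $t$ in one of the charts, let $p_\Omega$ be the orthogonal projection of $f$ onto $\Pol_{j-1}$ in $L^2(\Omega,\mathrm dx)$. The Sobolev embedding and the Poincar\'e inequality on the unit ball give, after rescaling,
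\begin{equation}\label{eq:BH}
 \|f-p_\Omega\|_{L^\infty(\Omega)}^2\lesssim_jt^{2j-m}\int_\Omega G\dd\mu .
\end{equation}
We take $p_v=p_{\Omega_v}$ and $s=2j$. By \eqref{eq:BH} and \eqref{eq:average},
\[
 \E[\one_\Gamma\alpha_k^2]\lesssim_jJ_k^2\lambda_k^{2j}\ell_k^{-m}\,nh^{2j}\|f\|_{H^j}^2 .
\]

Next let $v\in Z_k$ with $k<k_*$. Put $\Omega=\Omega_{v'}^+$ and $\xi^2=(\ell_{k+1}h)^{2j-m}\int_\Omega G\dd\mu$. By \eqref{eq:BH}, $|p_v-p_\Omega|\lesssim_j\xi$ on $\Omega_v$, and $|p_{v'}-p_\Omega|\lesssim_j\xi$ on $\Omega_{v'}$. Both balls lie in $\Omega$ and have radius at least $h$. As the two differences are polynomials of degree less than $j$, they are $\lesssim_j\ell_{k+1}^j\xi$ on all of $\Omega$. Each parent has $\lesssim\ell_{k+1}^m$ children, and the balls $\Omega_{v'}^+$ of distinct parents have bounded overlap. Therefore
\[
 \beta_k\lesssim_j\tau_k(2j)\ell_{k+1}^{2j+m}\,n^{1/2}h^j\|f\|_{H^j}.
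\]
Finally, $\|p_o\|_{L^\infty(\Omega_o)}\lesssim_j\|f\|_{H^j}$ by \eqref{eq:BH} and the Sobolev embedding on $\M$, and $n^{-r}\le h^j$. Lemma~\ref{lem:sum} with $s=2j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Every $n$-point process with intensity $n\nu$ satisfies, by Cauchy--Schwarz,
\begin{equation}\label{eq:crude}
 \var[\Sset(f)]\le n\,\E\,\Sset(f^2)\lesssim n^2\|f\|_2^2 .
\end{equation}
If $n<n(2m)$, let $\Sset_n$ be obtained by applying Lemma~\ref{lem:dense} to independent points with law $\nu$. Otherwise, apply that lemma to $\Y$. The conditional mean of $\Y(f)$ is $nI_N(f)$, so
\[
 \var[\Y(f)]\le V(f)+n^2\|f\|_\infty^2\big(\P(\Gamma^c)+N^{-1}\big),\qquad
 |\Sset_n(f)-\Y(f)|\le n\eta\|\nabla f\|_\infty .
\]
The space $\F$ has finite dimension and does not depend on $Q$ or $\eta$. We can therefore fix $Q$ so large and $\eta$ so small that
\begin{equation}\label{eq:transfer}
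 \var[\Sset_n(f)]^{1/2}\le V(f)^{1/2}+e^{-n}\|f\|_2,\qquad f\in\F .
\end{equation}
This defines $\Sset_n$ without reference to $s$.

Now let $s>0$ and $\|f\|_{B^s}=1$, and let $j$ be the least integer greater than $\max\{s,m/2\}$. If $n<\max\{n(2m),n(8j+2m)\}$, the claim follows from \eqref{eq:crude}. Otherwise $r\ge8j+2m$. Write $f=f_1+f_2+f_3$, where $f_1=P_{1/h}f$ and $f_3=f-P_{e^n}f$. Then $f_1,f_2\in\F$ and
\[
 \|f_1\|_{H^j}\lesssim_sh^{s-j},\qquad\|f_2\|_2\le h^s,\qquad\|f_3\|_2\le e^{-ns}.
\]
The first of these bounds follows by summing over dyadic frequency bands, since $j>s$. Apply \eqref{eq:transfer} and Lemma~\ref{lem:sobolev} to $f_1$ and $f_2$, and apply \eqref{eq:crude} to $f_3$. We obtain
\[
 \var[\Sset_n(f)]^{1/2}\lesssim_sn^{1/2}h^s+e^{-n}+ne^{-ns}\lesssim_sn^{1/2-s/m}.
\]
This proves the theorem.\qed

\section{Proofs from Section \ref{sec:clouds}}\label{app:clouds}
\subsection{Proof of Proposition \ref{prop:kernel}}
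Apply Lemma~\ref{lem:cluster} to each block, with $q_t=1/Q$. The blocks are sampled independently and \eqref{eq:kernel} is block diagonal, so both inclusion probabilities and determinants factor over the blocks.\qed

\subsection{Proof of Theorem \ref{thm:cloud}}
If no $r\ge2m$ is admissible, take any splitting sampler of size $n$. Otherwise let $r$ be the largest admissible integer, put $y_v=v$ for all $v$, and work on the event $\Gamma$ of Lemma~\ref{lem:alloc}. Let $M=\lfloor Q^{1/(8m)}\rfloor$. For each root $o$, divide the cube circumscribed about $\Omega_o^+$ into $M^m$ equal cubes. Let $\F_o$ consist of the functions on $T_o$ that agree on each of these cubes with some element of $\Pol_r$. Then $\dim\F_o\le LQ^{1/8}\le Q^{1/4}$, which is \eqref{eq:dim}. Let $\Sset$ be the sampler of Proposition~\ref{prop:master}. It depends on neither $s$ nor $f$.

Given $s>0$, put $r_s=\lceil4s+2m+1/s\rceil$ and $\kappa_s=\kappa(r_s)$. Suppose that $Q\ge(\log n)^{\kappa_s}$ and $\|f\|_{C^s}=1$. If $n<n(r_s)$, the bound $\var[\Sset(f)\mid\X]\le n^2\|f\|_\infty^2$ suffices. Otherwise $r_s$ is admissible, so $r\ge r_s$.

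On each small cube that meets $T_o$, replace $f$ by its Taylor polynomial of degree $\lceil s\rceil-1$ at a point of $T_o$ in that cube. This defines a function $\tilde f$ on the cloud with $\tilde f|_{T_o}\in\F_o$. By \eqref{eq:admissible}, $\ell_{k_*}/M\le2L^{1-2r}\le2L^{-r}$. Since $rs\ge1$,
\[
 |f-\tilde f|\lesssim_s(\ell_{k_*}h/M)^s\lesssim_sh^s/L\qquad\text{on }\X .
\]
Moreover $\sum_o(|T_o|/Q)^2\le nL$. Hence \eqref{eq:trivial} gives $\var[\Sset(f-\tilde f)\mid\X]\lesssim_snh^{2s}$.

We apply Proposition~\ref{prop:master} to $\tilde f$, taking for $p_v$ the Taylor polynomial of $f$ at $v$ of degree $\lceil s\rceil-1$. For $v\in Z_k$ we have $|\tilde f-p_v|\lesssim_s(\lambda_kh)^s$ on $A_v$. For $k<k_*$, both $p_v$ and $p_{v'}$ are within $C_s(\ell_{k+1}h)^s$ of $f$ on $\Omega_{v'}^+$. As $|Z_k|\lesssim n\ell_k^{-m}$, it follows that
\[
 \alpha_k\lesssim_sJ_k\lambda_k^s\ell_k^{-m/2}\,n^{1/2}h^s,\qquad
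 \beta_k\lesssim_s\tau_k(s)\ell_{k+1}^s\,n^{1/2}h^s .
\]
The term from the roots is $\lesssim_sn^{1/2-r}\le n^{1/2}h^s$. Lemma~\ref{lem:sum} now yields $\var[\Sset(\tilde f)\mid\X]\lesssim_snh^{2s}$, with a constant independent of $r$. Combining the two variance bounds proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:estimator}}
Write $N=nQ+b$ with integers $Q\ge4$ and $|b|\le n/2$. Choose integers $n_{-1},n_1$ with $\min\{n_{-1},n_1\}=\lceil n/8\rceil$ and $n_1-n_{-1}=b$. Put $n_0=n-n_{-1}-n_1$. Then $n_0\ge n/4-2\ge n/8$, and
\[
 N=n_{-1}(Q-1)+n_0Q+n_1(Q+1).
\]
Divide the labels deterministically into three clouds of sizes $n_j(Q+j)$, $j\in\{-1,0,1\}$, and apply Theorem~\ref{thm:cloud} to each. Since $Q+j\ge N/(2n)$, the total failure probability has the stated form. If $N\ge n(\log n)^{\kappa_s+1}$, then $Q+j\ge(\log n_j)^{\kappa_s}$.

Let $\Sset$ be the union of independent draws $\Sset^{(j)}$ from the three samplers. It is a DPP with $n$ points, whose kernel is the direct sum of the three kernels. On the $j$th cloud, $\pi_i^{-1}=Q+j$. The estimator is unbiased by the definition of $\pi_i$, and
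\[
 \var[\widehat I(f)\mid\X]=\sum_j\Big(\frac{Q+j}N\Big)^2\var[\Sset^{(j)}(f)\mid\X]\lesssim_sn^{-1-2s/m}\|f\|_{C^s}^2,
\]
because $n/8\le n_j\le n$.\qed

\section{Proofs from Section \ref{sec:limits}}\label{app:limits}
Write $F=(F_0,\ldots,F_p)$, and let $|\cdot|$ now denote the Euclidean norm. By compactness, $|F(x)-F(y)|\gtrsim\dist(x,y)$.

\subsection{Proof of Theorem \ref{thm:hermitian}}
Put $u(x)=K(x,x)$, $G=wF$ and $\delta(x)=u(x)-\int|K(x,y)|^2\dd\sigma(y)$. The spectral form of $K$ gives $\delta\ge0$ and $|K(x,y)|^2\le u(x)u(y)$. The first two correlation functions give
\[
 \Sigma:=\sum_j\var[\Sset(wF_j)]=\frac12\iint|G(x)-G(y)|^2|K(x,y)|^2\dd\sigma\dd\sigma+\int|G|^2\delta\dd\sigma .
\]
Since $F_0=1$, we have $|w(x)-w(y)|\le|G(x)-G(y)|$. The identity
\[
 w(x)(F(x)-F(y))=G(x)-G(y)-(w(x)-w(y))F(y)
\]
then shows that $|G(x)-G(y)|\gtrsim w(x)\dist(x,y)$. Also $|G(x)|\ge w(x)\gtrsim tw(x)$, because $t$ is less than the diameter of $\M$. Consequently,
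\[
 \Sigma\gtrsim t^2\int w(x)^2\Big(u(x)-\int_{B(x,t)}|K(x,y)|^2\dd\sigma(y)\Big)\dd\sigma(x).
\]
The expression in parentheses is nonnegative. It is also at least $u(x)(1-v(x))$, where $v(x)=\int_{B(x,t)}u\dd\sigma$. We have $\int u\dd\sigma\le n$ and, by Fubini's theorem, $\int v\dd\sigma\le1/8$. By Markov's inequality, the set where $u\le2n$ and $v\le1/2$ has measure at least $1/4$. On this set the integrand is at least $w^2u/2\ge1/(2u)\ge1/(4n)$. Hence $\Sigma\gtrsim t^2/n$.\qed

\subsection{Proof of Theorem \ref{thm:rank}}
Order the points of $\Sset$ at random. Let $X$ be the first point and let $Y$ be the tuple of the others. Then $X$ has law $\nu$, and the joint density is $\det[K(x_i,x_j)]/n!$. As a function of $x_1$, this determinant is a linear combination of the $R^2$ products $\phi_a\psi_b$. The conditional laws $q_Y$ of $X$ given $Y$ therefore lie in a fixed space of measures of dimension at most $R^2$.

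Let $(W_i)$ be the Voronoi cells of a maximal strictly $\eta$-separated set. The matrix with entries
\[
 \frac{\E[q_Y(W_i)q_Y(W_j)]}{\sqrt{\nu(W_i)\nu(W_j)}}
\]
is positive semidefinite and has rank at most $R^2$. Its norm is at most one, because conditional expectation is a contraction on $L^2$. Its trace is thus at most $R^2$, which gives $\sum_i\E[q_Y(W_i)^2]\lesssim\eta^mR^2$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$. Each cell lies within distance $\eta$ of a bounded number of cells, so
\[
 \P(\dist(X,X')\le\eta)\lesssim\sum_i\E[q_Y(W_i)^2]\lesssim\eta^mR^2 .
\]
For $\eta=cR^{-2/m}$ this probability is at most $1/2$. It follows that
\[
 \sum_j\var[\Sset(F_j)]\ge\sum_j\E\var[F_j(X)\mid Y]=\frac12\,\E|F(X)-F(X')|^2\gtrsim R^{-4/m},
\]
which proves the theorem.\qed

\end{document}
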